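# How Close Is a Training-Loss Budget to a KL Ball? Tight Rates for Gaussian World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust reinforcement learning with a generative simulator can define its uncertainty set by a budget on the training loss. The budget is a KL constraint on latent trajectories, so the induced next-state laws lie in a reverse-KL ball. We determine how much of this ball a model with $K$ nondegenerate Gaussian sampling steps and a frozen encoder can fill. At a fixed population-loss budget, the smallest achievable total-variation distance to the ball is $\Theta(1/K)$ with fixed covariances and $\Theta(1/K^2)$ with learned covariances. The lower bounds hold for every encoder or noising process, latent dimension and network. They require only that the next-state law give positive probability to three, respectively four, disjoint events. The matching upper bounds hold on countable state spaces, with unrestricted networks and a purpose-built encoder, and do not depend on the number of states. Both bounds carry over to robust values in discounted MDPs.

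## 1 Introduction

A robust policy is protected only against the environments in its uncertainty set. Wen & Yang (2026) proposed taking this set to be all generative models whose training loss is below a threshold. GIRO (Anonymous, 2026) applies the idea to offline RL with diffusion and VAE world models. Its Lemma 1 identifies the budget with a reverse-KL constraint on diffusion trajectories or on state–latent pairs. Its Theorem 1 bounds the error of an adversary relative to the worst model satisfying that constraint.

Both results concern the generative model, whereas the agent's return depends only on the transition kernel. By data processing, every admissible model induces a kernel in the reverse-KL ball of the same radius. A converse would strengthen both results. The uncertainty set would no longer depend on the architecture, and the robust value would bound the return in every environment within that radius. One might expect such a converse for sufficiently expressive networks.

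We show that it fails for every model with finitely many Gaussian steps, once the next state has a few possible outcomes. The obstruction is that all adversaries share one encoder. A nearly optimal adversary cannot waste budget on the latent variables, so its trajectory law must be nearly a reweighting of the encoder's. These reweightings satisfy linear relations. Gaussian steps can satisfy those relations only if each step reveals very little about the next state, yet the $K$ steps together must reveal all of it.

This argument gives a gap of order $1/K$ when the adversary controls the means of the steps, and $1/K^2$ when it also controls the covariances. The gap appears on one of six, respectively ten, value functions chosen before the architecture and before $K$. It remains even if the pretrained model is exact. For a VAE with Gaussian prior and decoder, $K=2$ and the gap is a constant.

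Finally, we construct an architecture that attains both rates on countable state spaces. It draws candidate next states and selects one by a slow knockout tournament. The exponents $1$ and $2$ are therefore optimal over the class of all encoders.

## 2 Related Work

**Loss-Defined Uncertainty Sets.** Song et al. (2021) bound the output KL divergence by the score-matching loss. Wen & Yang (2026, Lemma 1) and Anonymous (2026, Lemma 1) use bounds of this kind to interpret a loss budget, and are the closest earlier work. Their results give the inclusion in a KL ball. We know of no earlier bound on how much of the ball is missed. The ball itself is the likelihood region of robust MDP theory (Wiesemann et al., 2013), whose statistical efficiency is studied by Li et al. (2025).

**Lower Bounds for Diffusion Models.** S. Chen et al. (2023) and F. Chen et al. (2026) analyze the unavoidable KL error of Gaussian approximations to the standard reverse process. Xun & Price (2026) bound the number of score queries needed to sample. These results concern the generation of one distribution. Our bound concerns a family of distributions, allows any forward process, and applies when the nominal error is zero. Zhou (2026) shows that small score error need not control Wasserstein error, which concerns what a budget admits rather than what it omits.

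**Techniques.** The lower bound uses Hellinger processes (Jacod & Shiryaev, 2003) and moment comparisons for Gaussian mixtures (see Wu & Yang, 2020). Its final application of Hölder's inequality is familiar from discrete hedging (Fukasawa, 2014). The construction uses importance resampling (Rubin, 1987) and a distribution-preserving tournament among independent candidates, as in Dathathri et al. (2024). Its last two steps place a large shift on a rare branch, an idea from feedback coding (see Gallager & Nakiboğlu, 2010).

## 3 Preliminaries

**Notation.** We write $\nu(f)=\int f\,d\nu$, and $D_\#P$ for the image of $P$ under a map $D$. Total variation is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $1-H^2/2$ is the affinity. The infimum of the empty set is $+\infty$.

**Reverse-KL Robust MDPs.** For a law $\nu$ on a measurable state space $\mathcal S$ and a radius $\tau>0$, let
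$$\mathcal B=\{\nu':\mathrm{KL}(\nu\|\nu')\le\tau\},\qquad v_\tau(V)=\inf_{\nu'\in\mathcal B}\nu'(V).$$
Consider an MDP with kernel $\mathsf P$, rewards in $[0,1]$, discount $\gamma\in(0,1)$ and initial law $\rho$. The return of a policy is $V_\pi^{\mathsf P}(\rho)$. Given a data distribution $\mathcal D$ on state–action pairs, the corresponding set of kernels is
$$\mathcal P_{\rm KL}=\big\{\mathsf P':\mathbb E_{\mathcal D}\,\mathrm{KL}\big(\mathsf P(\cdot|s,a)\,\|\,\mathsf P'(\cdot|s,a)\big)\le\tau\big\}.$$

## 4 Uncertainty Sets of $K$-Step Gaussian Models

Fix a state–action pair with next-state law $\nu$. A *$K$-step architecture* for $\nu$ consists of:

- a path space $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_K}$ and a measurable output map $D$ from paths to $\mathcal S$;
- an arbitrary path law $P$ with $D_\#P=\nu$, representing the data passed through a frozen encoder;
- positive definite matrices $\Sigma_k(x_{<k})$.

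The class $\mathcal G_1$ contains all path laws with
$$Q(dx_k\mid x_{<k})=\mathcal N\big(\mu_k(x_{<k}),\Sigma_k(x_{<k})\big),$$
where the $\mu_k$ are arbitrary measurable functions. In $\mathcal G_2$, the positive definite covariance functions are arbitrary too. For $j\in\{1,2\}$, define
$$J(Q)=\mathrm{KL}(P\|Q),\qquad \mathcal U_j=\{D_\#Q:Q\in\mathcal G_j,\ J(Q)\le\tau\}.$$
Data processing gives $\mathcal U_j\subseteq\mathcal B$. We study
$$\mathrm{dist}_j=\sup_{\nu'\in\mathcal B}\ \inf_{\nu''\in\mathcal U_j}\mathrm{TV}(\nu',\nu'').$$
Restricting the means or covariances to a neural network can only increase this distance.

**Diffusion Models.** For ancestral sampling (Ho et al., 2020), $P$ is the forward process listed from noise to data, and the prior counts as one step. The negative population ELBO equals $J$ plus a constant. Scheduled variances give $j=1$ and learned variances give $j=2$. Our $\tau$ corresponds to the radius $\tau-C_1+C_2$ in GIRO's equation (11).

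**VAEs.** With a Gaussian prior and decoder, take $x=(z,s')$, $D(x)=s'$ and $P=\nu(ds')\,q(dz|s')$. Then $J(Q)\le\tau$ is the constraint in GIRO's equation (12), with $K=2$. Hierarchical VAEs give larger $K$.

## 5 Construction and Main Results

### 5.1 Model Design

Let $\mathcal S$ be countable, with states numbered by integers. Given a large integer $n$, let $m$ be the power of two in $(n^6,2n^6]$, and put $b=\log n$ and $T=\lceil200\log n\rceil$. Algorithm 1 defines $P$ and $D$. All the $\Sigma_k$ are identity matrices.

**Algorithm 1** Tournament Architecture

1. Draw $m+1$ standard Gaussians in one step. Convert $m$ of them into independent candidates $Y_0,\dots,Y_{m-1}\sim\nu$. The last is a spare.
2. **For** $r=m/2,m/4,\dots,1$:
   - Arrange the surviving indices in $r$ pairs. Give each index the share $\lambda_i=1/2$.
   - **For** $t=0,\dots,T-1$, set $k=\lceil\max\{\sqrt n,\ nr^{-1/8}e^{-t/200}\}\rceil$ and $\sigma=k^{-1/2}$, and repeat $k$ times:
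     - Draw $Z\sim\mathcal N(0,I_r)$. For each pair $e=(i,i')$, let $z_i$ be $Z_e$ clipped to $[-b,b]$, and let $z_{i'}=-z_i$.
     - Update every share by $\lambda_i\leftarrow\lambda_i\big(1+\sigma(1-\lambda_i)z_i\big)$.
   - Use one more Gaussian vector to keep one index from each pair, choosing $i$ with probability $\lambda_i$.
3. Let $i^*$ be the winner. Draw a standard Gaussian $U$, conditioned on $U\le b$ if $i^*=0$. Then draw a standard Gaussian $W$.
4. If $i^*=0$ and $U>b$, output the state whose number is nearest to $W/(2b)$. Otherwise output $Y_{i^*}$.

The shares in a pair stay positive and sum to one. The winner is uniform and independent of the candidates, so $D_\#P=\nu$. Summing geometric series in $r$ and $t$ shows that there are $O(n+\sqrt n\log^2n)=O(n)$ steps. The first branch of line 4 has $P$-probability zero. It lets an adversary reach states that are too rare to appear among the candidates.

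### 5.2 Approximation Results

All proofs are in Appendix A.

#### 5.2.1 Structure of Nearly Optimal Adversaries

**Lemma 1.** *Let $\ell:\mathcal S\to[\beta,B]$, with $0<\beta\le B<\infty$, satisfy $\nu(\ell)=1$ and $-\nu(\log\ell)=\tau$. Put $V=\beta(1/\ell-1/B)$. Then $\ell\nu$ attains $v_\tau(V)$. If a path law $Q$ satisfies $J(Q)\le\tau+\epsilon$ and $Q(V\circ D)\le v_\tau(V)+\epsilon$, then*
$$H^2\big(Q,(\ell\circ D)P\big)\le B(1+1/\beta)\,\epsilon .$$

Thus near-optimality in value nearly determines the entire trajectory law.

#### 5.2.2 Lower Bound

**Theorem 1** (Every architecture misses part of the ball)**.** *Let $j\in\{1,2\}$ and $\tau>0$. Let $F_1,\dots,F_{j+2}$ be disjoint sets whose probabilities $p_i=\nu(F_i)$ are positive and sum to one. Put $N=6$ if $j=1$ and $N=10$ if $j=2$.*

*There are functions $V_1,\dots,V_N:\mathcal S\to[0,1]$, constant on each $F_i$ and zero elsewhere, and a constant $c>0$ depending only on $\tau$ and the $p_i$, with the following property. For every $K$ and every $K$-step architecture for $\nu$, some $a\le N$ satisfies*
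$$\inf\big\{Q(V_a\circ D):Q\in\mathcal G_j,\ J(Q)\le\tau+cK^{-j}\big\}\ \ge\ v_\tau(V_a)+cK^{-j}.$$
*In particular, $\mathrm{dist}_j\ge cK^{-j}$.*

If $\nu$ is atomless, the cells can be chosen equally likely, and $c$ then depends only on $\tau$.

#### 5.2.3 Matching Upper Bound

**Theorem 2** (One architecture attains both rates)**.** *There are absolute constants $C,K_0$ such that, for every law $\nu$ on a countable space and every $K\ge K_0$, some $K$-step architecture has the following property. For $j\in\{1,2\}$ and every $\nu'$ with $\mathrm{KL}(\nu\|\nu')<\infty$, there is $Q\in\mathcal G_j$ with*
$$J(Q)\le\mathrm{KL}(\nu\|\nu')+CK^{-j},\qquad \mathrm{TV}(D_\#Q,\nu')\le CK^{-j}.$$
*If $K^j\ge C/\tau$, then $\mathrm{dist}_j\le C(1+1/\tau)K^{-j}$.*

Under the hypotheses of both theorems, the infimum of $\mathrm{dist}_j$ over architectures is $\Theta(K^{-j})$.

**Remark 1.** Freezing the encoder is what causes the gap. If $P$ could be chosen anew for each $Q$, the choice $P=\nu(ds)\,Q(dx\mid D=s)$ would give loss $\mathrm{KL}(\nu\|D_\#Q)$. On a countable space, two steps would then suffice. Assign arbitrarily long disjoint intervals to each state, and output the owner of $x_2$. Use $x_1$ to draw $s\sim\nu'$, and center $x_2$ in a long interval owned by $s$. This gives $D_\#Q\ge(1-\delta)\nu'$ for any $\delta>0$. Mixing $\nu'$ slightly with $\nu$ shows that the resulting set is dense in $\mathcal B$.

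#### 5.2.4 Robust Values

Give each state–action pair a $K$-step architecture. Let $\mathcal P_j$ consist of the kernels generated by chains $Q_{s,a}\in\mathcal G_j$ with $\mathbb E_{\mathcal D}J(Q_{s,a})\le\tau$. Define
$$\mathrm{Gap}_j(\pi)=\inf_{\mathsf P'\in\mathcal P_j}V_\pi^{\mathsf P'}(\rho)-\inf_{\mathsf P'\in\mathcal P_{\rm KL}}V_\pi^{\mathsf P'}(\rho)\ \ge0 .$$

**Corollary 1.** *Fix $j\in\{1,2\}$ and $\tau>0$.*

1. *There is an MDP with $j+4$ states, $N$ actions and uniform $\mathcal D$ such that, for every $K$ and all architectures, some deterministic policy has $\mathrm{Gap}_j(\pi)\ge\gamma\,c(\tau)K^{-j}$, where $c(\tau)>0$.*
2. *Suppose $K\ge K_0$ and $K^j\ge C/\tau$. For every finite MDP and every $\mathcal D$, there are architectures under which all policies satisfy*
$$\mathrm{Gap}_j(\pi)\le\frac{C\gamma(1+1/\tau)}{(1-\gamma)^2K^j}.$$

GIRO's Theorem 1 compares its output with the worst model in the loss-budget set. Part 1 shows that, for a $K$-step implementation, this comparator cannot be replaced by the worst kernel in the KL ball without an error of order $K^{-j}$. This holds with exact optimization, unlimited capacity and full data coverage.

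## 6 Conclusion

For Gaussian world models with a frozen encoder, the best approximation of a reverse-KL ball by a loss budget improves as $1/K$ with fixed covariances and as $1/K^2$ with learned ones. Our results concern population losses at a fixed radius. They do not cover deterministic samplers such as DDIM, or exact continuous-time sampling. The matching construction uses a designed encoder, and for $j=2$ it uses non-diagonal covariances. We do not claim that a standard noising process attains these rates.

## A Theoretical Proofs

### A.1 Proof of Lemma 1

We write $\ell$ also for $\ell\circ D$. Decompose $Q=LP+Q_\perp$ with $Q_\perp$ singular to $P$, and let $y=L/\ell$. Since $-P(\log y)=J(Q)-\tau$,
$$P(y-1-\log y)+Q_\perp(1/\ell)=\big[Q(1/\ell)-1\big]+\big[J(Q)-\tau\big].\tag{1}$$
The left side is nonnegative. Applying (1) to $(\nu,\nu')$ in place of $(P,Q)$ gives $\nu'(1/\ell)\ge1$ on $\mathcal B$, with equality at $\ell\nu$. This proves the first claim.

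Under the hypotheses on $Q$, the right side of (1) is at most $(1+1/\beta)\epsilon$. Moreover, $(\sqrt y-1)^2\le y-1-\log y$. Therefore
$$H^2(Q,\ell P)=P\big(\ell(\sqrt y-1)^2\big)+Q_\perp(1)\le B(1+1/\beta)\epsilon.\qquad\square$$

### A.2 Proof of the Lower Bound

In this section, constants depend only on $\tau$ and the $p_i$. In particular, they do not depend on any latent dimension.

#### A.2.1 Choosing the Value Functions

Choose pairwise nonparallel vectors $e_1,\dots,e_{j+2}\in\mathbb R^2$ with sum zero. For example, take $(1,0),(0,1),(-1,-1)$ or $(1,0),(0,1),(1,2),(-2,-3)$. Let $\phi$ equal $\phi_i=e_i/p_i$ on $F_i$ and zero elsewhere, so that $\nu(\phi)=0$. The function
$$\Psi(\theta)=-\sum_ip_i\log(1+\langle\theta,\phi_i\rangle)$$
is analytic and strictly convex on a bounded open polygon. Its minimum is $\Psi(0)=0$, and it diverges at the boundary. Hence $\mathcal C=\{\Psi=\tau\}$ is a closed, connected, regular analytic curve that lies in no line.

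**Lemma 2.** *No nonzero polynomial of degree at most $j+1$ vanishes on $\mathcal C$.*

*Proof.* Suppose $f$ does. Some irreducible complex factor of $f$ vanishes at infinitely many points of $\mathcal C$, hence on all of $\mathcal C$ by analyticity. We may therefore assume that $f$ is irreducible.

Let $X$ be the compact connected Riemann surface that normalizes the projective closure of $\{f=0\}$. The functions $y_i=1+\langle\theta,\phi_i\rangle$, extended complex-linearly in $\theta$, are nonconstant and meromorphic on $X$. A nonsingular arc of $\mathcal C$ lifts to $X$. The meromorphic form $\sum_ip_i\,dy_i/y_i$ vanishes along that arc, so it vanishes identically.

Each $y_i$ has a zero on $X$. The residue of the form there is $\sum_lp_l\,\mathrm{ord}(y_l)=0$, so some $y_l$ has a pole at the same point. Near that point, $|\theta|\to\infty$ while $\langle\theta,\phi_i\rangle\to-1$. Thus the leading homogeneous part of $f$ vanishes in the direction annihilated by $\phi_i$. These $j+2$ directions are distinct, so $\deg f\ge j+2$. $\square$

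Polynomials of degree at most $j+1$ in two variables form a space of dimension $N$. By Lemma 2, we can choose $\theta_1,\dots,\theta_N\in\mathcal C$ such that only the zero polynomial in this space vanishes at all of them.

Let $\beta$ and $B$ be the minimum and maximum of $1+\langle\theta_a,\phi_i\rangle$ over $a$ and $i$. Define $\ell_a=1+\langle\theta_a,\phi\rangle$ on the cells and $\ell_a=B$ elsewhere. Set
$$V_a=\beta(1/\ell_a-1/B).$$
Each $\ell_a$ satisfies the hypotheses of Lemma 1.

For $M$ in the convex hull of the $\phi_i$, define nodes $z_a=\theta_a/(1+\langle\theta_a,M\rangle)$. Suppose $f$ has degree at most $j+1$ and vanishes at these nodes. Then
$$(1+\langle\theta,M\rangle)^{j+1}f\big(\theta/(1+\langle\theta,M\rangle)\big)$$
is a polynomial of degree at most $j+1$ that vanishes at every $\theta_a$. Hence $f=0$. By compactness in $M$,
$$\text{every coefficient of }f\text{ is at most }C\max_a|f(z_a)|\text{ in absolute value}\tag{2}$$
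for all $f$ of degree at most $j+1$, uniformly in $M$.

#### A.2.2 One Gaussian Step

**Lemma 3.** *Let $z_a$ be nodes as above and let $\Gamma=B/\beta$. Let $P_0$ be a law on $\mathbb R^d$ and let $\xi:\mathbb R^d\to\mathbb R^2$. Suppose that $R_a=(1+\langle z_a,\xi\rangle)P_0$ are probability laws whose densities with respect to $P_0$ lie in $[1/\Gamma,\Gamma]$. Let $G_a$ be nondegenerate Gaussian laws, with a common covariance if $j=1$. Then*
$$\big(P_0(|\xi|^2)\big)^{j+1}\le Ch,\qquad h=\max_aH^2(R_a,G_a).$$

*Proof.* We have $H^2(R_a,R_1)\ge P_0(\langle z_a-z_1,\xi\rangle^2)/(4\Gamma)$. Applying (2) to the affine function $z\mapsto\langle z-z_1,\xi\rangle$ gives
$$P_0(|\xi|^2)\le C\max_aH^2(R_a,R_1)\le Ch+C\max_aH^2(G_a,G_1).\tag{3}$$
The left side is therefore bounded, so we may assume that $h$ is below a small constant.

*Normalization.* The affinity of $R_a$ and $R_1$ is at least $1/\Gamma$. By the triangle inequality, that of $G_a$ and $G_1$ is at least $1/(2\Gamma)$. Change coordinates affinely so that $G_1=\mathcal N(0,I)$, and write $G_a=\mathcal N(\mu_a,\Sigma_a)$. If $s_l$ are the eigenvalues of $\Sigma_a$, the affinity equals
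$$\prod_l\Big(\frac{2\sqrt{s_l}}{1+s_l}\Big)^{1/2}\exp\Big(-\tfrac14\mu_a^\top(I+\Sigma_a)^{-1}\mu_a\Big).$$
Every factor is at most one, so each $s_l$ lies in $[1/C,C]$. In this range, the negative logarithm of the affinity is comparable to $|\mu_a|^2+\|\Sigma_a-I\|_F^2$. Thus
$$c\,H^2(G_a,G_1)\le|\mu_a|^2+\|\Sigma_a-I\|_F^2\le C.\tag{4}$$

*Moments are nearly affine in the nodes.* Suppose $\sum_a c_a=0$, $\sum_a c_az_a=0$ and $\sum_a|c_a|=2$. Then $\sum_a c_a^+R_a=\sum_a c_a^-R_a$. Joint convexity of $H^2$ and the triangle inequality give
$$H\Big(\sum_a c_a^+G_a,\sum_a c_a^-G_a\Big)\le2\sqrt h.$$
By Cauchy–Schwarz, every test function $\psi$ satisfies
$$\Big|\sum_ac_aG_a(\psi)\Big|\le4\sqrt h\,\max_aG_a(\psi^2)^{1/2}.$$
Each residual of the least-squares affine fit to the points $(z_a,G_a(\psi))$ is a bounded multiple of such a sum. Consequently,
$$\max_aG_a(\psi^2)\le C\quad\Longrightarrow\quad G_a(\psi)=A_\psi(z_a)+O(\sqrt h).\tag{5}$$
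Here $A_\psi$ is affine, depends linearly on $\psi$, and has bounded coefficients by (2).

*Means.* Fix a unit vector $v$. Let $A_l$ be the fit for $\psi(x)=\langle v,x\rangle^l$, where $l\le3$. By (4), statement (5) applies to these functions.

If $j=1$, the second moment is one plus the square of the first. Hence $1+A_1^2-A_2$ is $O(\sqrt h)$ at all nodes. If $j=2$, the formula for a Gaussian third moment shows the same for $3A_1A_2-2A_1^3-A_3$.

Applying (2) to the top-degree coefficients gives $|\nabla A_1|^{j+1}\le C\sqrt h$ in both cases. Since $\mu_1=0$ and $v$ is arbitrary,
$$|\mu_a|^2\le Ch^{1/(j+1)}.\tag{6}$$
For $j=1$, equations (3), (4) and (6) finish the proof.

*Covariances, for $j=2$.* Put $S_a=\Sigma_a+\mu_a\mu_a^\top-I$. For symmetric $F$ with $\|F\|_F=1$, let $\psi_F(x)=x^\top Fx-\operatorname{tr}F$. The Gaussian moment formulas give
$$G_a(\psi_F)=\langle F,S_a\rangle,\qquad G_a(\psi_F^2)=\Pi_F(S_a)-2(\mu_a^\top F\mu_a)^2,$$
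where $\Pi_F(S)=\langle F,S\rangle^2+2\operatorname{tr}\big[(F(I+S))^2\big]$. These moments are bounded by (4). Gaussian hypercontractivity gives $G_a(\psi_F^4)\le81\,G_a(\psi_F^2)^2$. So (5) applies to both $\psi_F$ and $\psi_F^2$.

Let $\hat S(z)=S^{(0)}+z^{(1)}S^{(1)}+z^{(2)}S^{(2)}$ be the entrywise affine fit to the $S_a$. Taking the supremum over $F$ in (5) gives $\|S_a-\hat S(z_a)\|_F\le C\sqrt h$.

The function $\Pi_F$ is Lipschitz on Frobenius-bounded sets, with a dimension-free constant. Also, $|\mu_a|^4\le Ch^{2/3}$ by (6). Hence the quadratic polynomial $\Pi_F(\hat S(z))-A_{\psi_F^2}(z)$ is $O(\sqrt h)$ at all nodes.

For $l\in\{1,2\}$ with $S^{(l)}\ne0$, choose $F=S^{(l)}/\|S^{(l)}\|_F$. The coefficient of $(z^{(l)})^2$ is then $\|S^{(l)}\|_F^2(1+2\operatorname{tr}F^4)$. By (2), $\|S^{(l)}\|_F^2\le C\sqrt h$. Since $S_1=0$, this and (6) give $\|\Sigma_a-I\|_F^2\le C\sqrt h$. Equations (3), (4) and (6) again finish the proof. $\square$

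#### A.2.3 Summing over the Steps

**Lemma 4.** *Let $R,Q$ be path laws with Lebesgue densities. Let $h_k(x_{<k})$ be the squared Hellinger distance between their $k$th conditional laws. Then*
$$\mathbb E_R\min\Big\{1,\sum_kh_k\Big\}\le6H^2(R,Q).$$

*Proof.* Let $L_k$ be the ratio of the $Q$-density to the $R$-density of $x_{\le k}$. Under $R$, it is a supermartingale, and
$$\mathbb E\big[\sqrt{L_k}\mid x_{<k}\big]=\sqrt{L_{k-1}}\,(1-h_k/2).$$
Therefore $H^2(R,Q)=\mathbb E\sum_k\sqrt{L_{k-1}}\,h_k$.

Let $k_*$ be the first time that $L_k<1/4$, or $K$ if there is none. Optional stopping gives
$$\mathbb E\big(1-\sqrt{L_{k_*}}\big)^2\le2-2\,\mathbb E\sqrt{L_K}=H^2(R,Q).$$
Thus $\min_kL_k<1/4$ with probability at most $4H^2(R,Q)$. Off that event, $\sum_k h_k\le2\sum_k\sqrt{L_{k-1}}\,h_k$. $\square$

*Proof of Theorem 1.* Suppose that, for every $a$, some $Q^a\in\mathcal G_j$ has loss at most $\tau+\epsilon$ and value at most $v_\tau(V_a)+\epsilon$. Finite loss implies that $P$ has a Lebesgue density.

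Put $R^a=(\ell_a\circ D)P$, and let $h_k^a$ be the conditional distances between $R^a$ and $Q^a$. Since $P\le R^a/\beta$, Lemmas 1 and 4 give
$$\mathbb E_P\min\Big\{1,\sum_k\max_ah_k^a\Big\}\le C\epsilon.\tag{7}$$

Let $M_k=\mathbb E_P[\phi\circ D\mid x_{\le k}]$, so that $M_0=0$ and $M_K=\phi\circ D$. Relative to that of $P$, the $k$th conditional law of $R^a$ has density
$$\frac{1+\langle\theta_a,M_k\rangle}{1+\langle\theta_a,M_{k-1}\rangle}=1+\langle z_a,M_k-M_{k-1}\rangle\in[1/\Gamma,\Gamma],$$
where the nodes are formed with $M=M_{k-1}$.

Put $\iota_k=\mathbb E_P[|M_k-M_{k-1}|^2\mid x_{<k}]$ and $\mathcal I=\sum_k\iota_k$. Lemma 3 and Hölder's inequality give, almost surely,
$$\sum_k\max_ah_k^a\ge c\sum_k\iota_k^{j+1}\ge c\,\mathcal I^{j+1}K^{-j}.\tag{8}$$

Orthogonality of martingale increments gives $\mathbb E\mathcal I=\nu(|\phi|^2)>0$ and $\mathbb E[\sum_{l\ge k}\iota_l\mid x_{<k}]\le\|\phi\|_\infty^2$. Hence $\mathbb E\mathcal I^2\le2\|\phi\|_\infty^2\mathbb E\mathcal I$. The Paley–Zygmund inequality now gives
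$$P\big(\mathcal I\ge\tfrac12\nu(|\phi|^2)\big)\ge\frac{\nu(|\phi|^2)}{8\|\phi\|_\infty^2}.$$
Together with (7) and (8), this yields $\epsilon\ge c'K^{-j}$. Take $c=c'/2$. The bound on $\mathrm{dist}_j$ follows because $0\le V_a\le1$. $\square$

### A.3 Proof of the Upper Bound

In this section, constants are absolute and $n$ exceeds an absolute constant.

#### A.3.1 Steering the Tournament

**Lemma 5.** *Consider line 2 of Algorithm 1 alone. For every strictly positive law $q^0$ on the $m$ indices, there is a chain in $\mathcal G_j$ whose loss is at most $\mathrm{KL}(\mathrm{Unif}\|q^0)+Cn^{-j}$ and whose winner has law within $Cn^{-2}$ of $q^0$ in total variation.*

*Proof.* All expectations below are under the standard Gaussian law of line 2.

*The adversary.* It maintains positive masses $\omega_i$ on the survivors, starting from $q_i^0$. Their sum will equal the likelihood ratio $L$ of its chain so far. Eliminated indices have mass zero. In a round with $r$ pairs, put
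$$w_i=\lambda_i/r,\qquad q_i=\omega_i/L,\qquad y_i=q_i(1-\lambda_i).$$

At a share update, set $u_e=\sigma(y_i-y_{i'})$ for each pair $e=(i,i')$. Put $\varrho=|u|$ and $g=\langle u,Z\rangle/\varrho$, with $g=0$ if $u=0$. Then $\varrho^2\le\sigma^2\sum_iy_i^2\le\sigma^2$. The adversary gives $Z$ the following density relative to $\mathcal N(0,I)$:
$$\Lambda=e^{\varrho g-\varrho^2/2}\quad(j=1),\qquad \Lambda=\frac{e^{\varrho g-\varrho^2g^2/2}}{\mathbb E\,e^{\varrho g-\varrho^2g^2/2}}\quad(j=2).$$
These laws are Gaussian, with covariances $I$ and $(I+uu^\top)^{-1}$ respectively.

The denominator for $j=2$ is $(1+\varrho^2)^{-1/2}e^{\varrho^2/(2+2\varrho^2)}=1+O(\varrho^4)$. Also, $e^{v-v^2/2}=1+v+O(|v|^3)$ on $\mathbb R$. In both cases, $\Delta=\Lambda-1-\varrho g$ therefore has mean zero and satisfies
$$|\Delta|\le C\varrho^{j+1}(1+|g|)^3e^{\varrho|g|}.$$

Distribute this error among the survivors by defining
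$$\delta_i=\frac{y_i^2}{q_i\sum_ly_l^2}\,\Delta.$$
Since $y_i\le q_i$ and $\varrho^2\le\sigma^2\sum_l y_l^2$,
$$\mathbb E\delta_i=0,\qquad|\delta_i|\le C\sigma^{j+1}y_i(1+|g|)^3e^{\sigma|g|}.\tag{9}$$

Let $E=\{\|Z\|_\infty\le b,\ |g|\le b\}$ and $\alpha_i=1+\sigma(1-\lambda_i)z_i$. Because $\sigma\le n^{-1/4}$, we have $\sigma b\le1/2$. Thus $\alpha_i\in[1/2,3/2]$, and (9) gives $|\delta_i|\le1/4$ on $E$. On $E$, update
$$\omega_i'=\omega_i(\alpha_i+\delta_i).$$
The new masses are positive and sum to $L(1+\varrho g+\Delta)=L\Lambda$, as required. Off $E$, the adversary *quits*: it sets all masses to zero and uses standard Gaussians for the rest of the tournament.

The adversary leaves the elimination steps unchanged. The survivor of each pair inherits the sum of the two masses.

The event $E$ is symmetric under $Z\mapsto-Z$. Its complement has probability at most $\eta^2$, where $\eta=(me^{-b^2/2})^{1/2}\le n^{-4}$. Conditionally on the past, symmetry and Cauchy–Schwarz give
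$$\mathbb E[\alpha_i;E]=\Pr(E),\qquad|\mathbb E[\delta_i;E]|\le C\sigma^2\eta,\qquad\mathbb E[|\log\Lambda|;E^c]\le C\eta.\tag{10}$$

*The shares approach zero or one.* An update multiplies $1-\lambda_i$ by $\bar\alpha_i=1-\sigma\lambda_iz_i\in[1/2,3/2]$. Since $\alpha_i-\bar\alpha_i=\sigma z_i$,
$$\sqrt{\alpha_i\bar\alpha_i}=\frac{\alpha_i+\bar\alpha_i}2-\frac{\sigma^2z_i^2}{2(\sqrt{\alpha_i}+\sqrt{\bar\alpha_i})^2}\le\frac{\alpha_i+\bar\alpha_i}2-\frac{\sigma^2z_i^2}{12}.$$
We have $\mathbb E[z_i^2;E]\ge1/2$. So $\sqrt{\lambda_i(1-\lambda_i)}$ contracts in expectation by the factor $1-\sigma^2/24$. The values of $\sigma^2$ within each block $t$ sum to one. Throughout block $t$, therefore,
$$\mathbb E\max_i\lambda_i(1-\lambda_i)\le\min\{1,re^{-t/24}\}\le r^{1/2}e^{-t/48}.\tag{11}$$

Next let $\chi_i=\omega_i\sqrt{(1-\lambda_i)/\lambda_i}$. On $E$, an update multiplies $\chi_i$ by $\sqrt{\alpha_i\bar\alpha_i}+\delta_i\sqrt{\bar\alpha_i/\alpha_i}$, and the last square root is $1+O(\sigma|z_i|)$. By (9) and (10),
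$$\mathbb E\chi_i'\le\chi_i\big(1-\sigma^2/24+C\sigma^2\eta+C\sigma^3\big)\le\chi_i(1-\sigma^2/48).$$
At the start of a round, $\mathbb E\sum_i\chi_i=\mathbb E\sum_i\omega_i\le1$. Since $\omega_i(1-\lambda_i)\le\chi_i$, just before its elimination step we have
$$\mathbb E\sum_i\omega_i(1-\lambda_i)\le e^{-T/48}\le n^{-4}.\tag{12}$$

*The law of the winner.* At a share update, (10) gives $\mathbb E\omega_i'\ge(1-C\eta)\omega_i$. At an elimination step, $\mathbb E\omega_i'\ge\lambda_i\omega_i$. Under the adversary's chain, index $i$ wins with probability at least $\mathbb E\omega_i^{\rm final}$. Summing the deficits and using (12), the total variation from $q^0$ is at most
$$\sum_i\big(q_i^0-\mathbb E\omega_i^{\rm final}\big)^+\le Cn\eta+n^{-4}\log_2m\le Cn^{-2}.$$

*The loss.* Let $\Phi=\mathrm{KL}(w\|q)\ge0$, with $\Phi=0$ after quitting. On $E$, we have $w_i'=w_i\alpha_i$ and $q_i'=q_i(\alpha_i+\delta_i)/\Lambda$. Hence
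$$\Phi'=\log\Lambda+\sum_iw_i\alpha_i\log\frac{w_i}{q_i}-\sum_iw_i\alpha_i\log\Big(1+\frac{\delta_i}{\alpha_i}\Big).$$
The middle term has expectation $\Pr(E)\Phi\le\Phi$ on $E$. Because $-\log(1+v)\le-v+v^2$ for $|v|\le1/2$, the last term, with its sign, is at most $\sum_iw_i(-\delta_i+2\delta_i^2)$. Furthermore, $\sum_iw_iy_i^2\le r^{-1}\max_i\lambda_i(1-\lambda_i)$. Equations (9) and (10) now give, conditionally on the past,
$$\mathbb E[\Phi'-\log\Lambda]\le\Phi+C\eta+\frac{C\sigma^{2j+2}}r\max_i\lambda_i(1-\lambda_i).\tag{13}$$

An elimination step merges each pair in both $w$ and $q$. It costs no loss and cannot increase $\Phi$, by the log-sum inequality.

Block $t$ has $k=\sigma^{-2}\ge nr^{-1/8}e^{-t/200}$ steps. By (11) and $j\le2$, the last term of (13) contributes at most
$$Ck^{-j}r^{-1/2}e^{-t/48}\le Cn^{-j}r^{-1/4}e^{-t/100}$$
over that block. This is summable over $t\ge0$ and over powers of two $r$. The total loss is the sum of the terms $\mathbb E[-\log\Lambda]$, so telescoping (13) bounds it by $\mathrm{KL}(\mathrm{Unif}\|q^0)+Cn^{-j}$. $\square$

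#### A.3.2 Reaching an Arbitrary Law

*Proof of Theorem 2.* Take $n$ proportional to $K$, and pad Algorithm 1 with unused standard Gaussian steps.

On the support of $\nu$, define $\ell(s)=\min\{\nu'(s)/\nu(s),n^2\}>0$, and let $\kappa=\nu(\ell)\in(0,1]$. Write $\nu'=\ell\nu+(1-\kappa)\nu_0$ for a probability law $\nu_0$. Jensen's inequality and $\log^+v\le v$ give
$$0\le-\nu(\log\ell)\le\mathrm{KL}(\nu\|\nu')+n^{-2}.\tag{14}$$

The adversary leaves line 1 unchanged. Let $\bar\ell$ be the average of $\ell(Y_1),\dots,\ell(Y_{m-1})$. In line 2 it applies Lemma 5 with
$$q_i^0=\frac{\kappa\,\ell(Y_i)}{m\bar\ell}\quad(i\ge1),\qquad q_0^0=1-\kappa+\frac\kappa m\ge\frac1m.$$
It also converts the spare Gaussian into a state $Y'\sim\nu_0$. If $i^*=0$, it gives $U$ mean $2b$. If in addition $U>b$, it gives $W$ mean $2b$ times the number of $Y'$. In all other cases, these two steps are standard Gaussian.

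*Loss.* Since $\mathbb E\log\bar\ell\le\log\kappa$ and $q_0^0\ge1/m$,
$$\mathbb E\,\mathrm{KL}(\mathrm{Unif}\|q^0)\le-(1-1/m)\,\nu(\log\ell).$$
The step $U$ costs at most $Cb^2/m$, because $P(i^*=0)=1/m$. The step $W$ costs nothing, because it is altered only on a $P$-null event. The KL chain rule, Lemma 5 and (14) give $J(Q)\le\mathrm{KL}(\nu\|\nu')+Cn^{-j}$.

*Output.* We make three replacements, each costing at most $Cn^{-2}$ in total variation.

1. Let the output be exactly $Y'$ whenever $i^*=0$. The Gaussian tails contribute at most $2e^{-b^2/2}$.
2. Let the winner have conditional law exactly $q^0$, using Lemma 5.
3. Change $q_0^0$ to $1-\kappa$ and rescale the other entries. This costs at most $1/m$.

The resulting output law is
$$(1-\kappa)\nu_0+\mathbb E\Big[\frac{\kappa}{\bar\ell}\cdot\frac1{m-1}\sum_{i\ge1}\ell(Y_i)\,\delta_{Y_i}\Big],$$
where $\delta_{Y_i}$ is a point mass. Without the factor $\kappa/\bar\ell$, this is exactly $\nu'$. Removing that factor changes the measure by at most
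$$\mathbb E|\kappa-\bar\ell|\le\sqrt{n^2/(m-1)}\le n^{-2}.$$
This proves the two displayed bounds of the theorem.

Finally, let $\nu'\in\mathcal B$ and $\vartheta=CK^{-j}/\tau\le1$. By convexity, $(1-\vartheta)\nu'+\vartheta\nu$ has divergence at most $\tau-CK^{-j}$. Applying the bounds to this law gives an element of $\mathcal U_j$ within $\vartheta+CK^{-j}$ of $\nu'$. $\square$

### A.4 Proof of Corollary 1

*Part 1.* Use a start state $s_0$, outcome states $1,\dots,j+2$, and an absorbing state. Every action moves $s_0$ to a uniformly random outcome, and moves each outcome to the absorbing state.

Take the functions $V_a$ from Theorem 1 at radius $\tau_0=N(j+4)\tau$. Set $R(i,a)=V_a(i)$ on the outcomes, and let all other rewards be zero. Let $\pi_a$ play action 1 at $s_0$ and action $a$ elsewhere.

Under either uncertainty set, the divergence spent at $(s_0,1)$ is at most $\tau_0$. If the next-state law there is $\nu'$, nonnegativity of the rewards makes the return of $\pi_a$ at least $\gamma\nu'(V_a)$. In $\mathcal P_{\rm KL}$, the value $\gamma v_{\tau_0}(V_a)$ is attained by using $\ell_a\nu$ at that pair and the true kernel elsewhere. Theorem 1, applied to the architecture at $(s_0,1)$, gives the claim.

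*Part 2.* Use the architecture of Theorem 2 at every pair. Given $\mathsf P'\in\mathcal P_{\rm KL}$, apply that theorem to each row of $(1-\vartheta)\mathsf P'+\vartheta\mathsf P$, with $\vartheta=CK^{-j}/\tau$. Every such row has finite divergence.

The resulting chains have average loss at most $\tau$. Each generated row is within $\epsilon=C(1+1/\tau)K^{-j}$ of the corresponding row of $\mathsf P'$ in total variation. Values lie in $[0,1/(1-\gamma)]$, so subtracting the two Bellman equations bounds the change in any policy's value by $\gamma\epsilon/(1-\gamma)^2$. Taking the infimum over $\mathsf P'$ completes the proof. $\square$
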